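# Uniform Query Interpolation for $\mathcal{ALC}$ Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when symbols can be forgotten from an $\mathcal{ALC}$ ontology without changing the answers to queries. As usual for uniform interpolants, the result must be a finite set of consequences of the ontology in the remaining signature. We prove that the existence of such a query interpolant is undecidable for $\mathcal{ALC}$ TBoxes. This holds when a single concept name is forgotten, for every query class between atomic queries and unions of conjunctive queries (UCQs), and whether interpolants are written in $\mathcal{ALC}$ or in first-order logic. The size of $\mathcal{ALC}$ query interpolants has no computable bound. The proof is topological. It also shows that it is undecidable whether a first-order query lies between two ontology-mediated queries, and whether a query over one $\mathcal{ALC}$ TBox can be reformulated over another, for a given data signature. For knowledge bases whose data is in the remaining signature, the existence of an $\mathcal{ALC}$ interpolant is decidable for UCQs and undecidable for conjunctive queries. For Horn$\mathcal{ALC}$ TBoxes and consistent data, it is decidable for both.

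## 1. Introduction

An ontology that is used for querying data is judged by the answers it produces. Botoeva, Lutz, Ryzhikov, Wolter and Zakharyaschev [1] therefore compare $\mathcal{ALC}$ ontologies by *query inseparability*, with forgetting and versioning among the intended applications. Their decision problems take two ontologies as input. In forgetting, only one ontology is given, and the second has to be found. We ask whether one can tell if it exists.

Let $\mathcal T$ be a TBox and $\Sigma$ the set of symbols to be kept. A *uniform interpolant* is a $\Sigma$-TBox that follows from $\mathcal T$ and entails the same $\Sigma$-concept inclusions. In $\mathcal{ALC}$, its existence is decidable in 2ExpTime, and triple exponential size suffices [2, 3]. For data access, the appropriate notion is a *(uniform) query interpolant*: a $\Sigma$-TBox that follows from $\mathcal T$ and gives the same answers to all $\Sigma$-queries over all $\Sigma$-data. Notions of this kind have been studied for lightweight description logics [4, 5, 6]. In $\mathcal{ALC}$, either kind of interpolant can exist without the other.

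**Example 1.** We forget $X$ from two TBoxes. The first is
$$\{\top\sqsubseteq\exists R.\top,\quad A\sqsubseteq X,\quad X\sqsubseteq\exists R.(X\sqcap\neg B)\}.$$
It has no uniform interpolant, since it requires arbitrarily long paths that avoid $B$. Conjunctive queries cannot detect the absence of $B$, and the first axiom alone is a query interpolant. The second TBox is
$$\{X\sqcap\exists R.X\sqsubseteq B,\quad \neg X\sqcap\exists R.\neg X\sqsubseteq B\}.$$
Trees are 2-colourable, so its uniform interpolant is empty. It entails $B(a)$ over the data $\{R(a,a)\}$, and so it has no query interpolant in $\mathcal{ALC}$.

Our main result is that **the existence of query interpolants for $\mathcal{ALC}$ TBoxes is undecidable**, even if only one concept name is to be forgotten. The result holds for atomic queries, for conjunctive queries (CQs), for UCQs and for their rooted versions. It remains true if interpolants may be arbitrary first-order (FO) sentences. When an $\mathcal{ALC}$ interpolant exists, its least size is not bounded by any computable function.

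This does not follow from the undecidability of CQ-inseparability proved in [1]. For atomic queries, one can decide whether a *given* TBox is an interpolant, by TBox entailment and query containment [7, 8]. The difficulty lies in finding one. An ordinary uniform interpolant is unique up to equivalence, so its existence is a definability problem. A query interpolant need not be unique, and its existence is a separation problem.

We therefore begin with separation. It is decidable whether an atomic query mediated by an $\mathcal{ALC}$ TBox is FO-rewritable [8]. We show that it is undecidable whether an FO-query lies *between* two such queries. The idea is to assign to each individual its distances to three concept names. The distance vectors of a fixed large sum form a finely subdivided triangle. We arrange that a separator exists exactly when this triangle can be mapped into a given simplicial complex so as to fill a given loop.

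The same construction applies to versioning. Given an old TBox, a new TBox, a data signature and an atomic query, it is undecidable whether some CQ or UCQ over the new TBox returns the old answers.

We also consider knowledge bases (KBs), where the data is fixed, and Horn TBoxes. Table 1 summarises the results.

*Table 1: Existence of query interpolants in $\mathcal{ALC}$, for $\Sigma$-ABoxes consistent with the TBox.*

| Queries | $\mathcal{ALC}$ TBoxes | $\mathcal{ALC}$ KBs | Horn$\mathcal{ALC}$ TBoxes |
|---|---|---|---|
| CQs, rooted CQs | undecidable | undecidable | decidable |
| UCQs, rooted UCQs | undecidable | decidable | decidable |

Section 2 gives the definitions. Section 3 characterises the contractibility of loops by colourings of interpretations. Sections 4, 5 and 6 apply this to separation, interpolation and reformulation. Section 7 treats KBs and Horn TBoxes. Sections 8 and 9 discuss related work and open problems.

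## 2. Preliminaries

$\mathcal{ALC}$ *concepts* are built from concept names and $\top$ using $\neg$, $\sqcap$, $\sqcup$, $\exists R$ and $\forall R$, where $R$ is a role name. $\mathcal{EL}$ concepts use only $\top$, concept names, $\sqcap$ and $\exists R$. A *TBox* is a finite set of concept inclusions (CIs) $C\sqsubseteq D$. It is in Horn$\mathcal{ALC}$ if $\sqcup$ does not occur positively in it, and $\neg$ and $\forall$ do not occur negatively.

An *ABox* $\mathcal A$ is a finite set of assertions $B(a)$ and $R(a,b)$, with $B$ a concept name. We also regard it as an interpretation whose domain is its set $\mathsf{ind}(\mathcal A)$ of individuals. A KB is a pair $(\mathcal T,\mathcal A)$. The semantics is standard, and individual names denote themselves. A *signature* is a finite set of concept and role names, and $\mathsf{sig}(\mathcal T)$ is the signature of $\mathcal T$.

An *atomic query* (AQ) has the form $B(x)$. A CQ is *rooted* (an rCQ) if all its variables are connected to answer variables, and an rUCQ is a union of rCQs. We write $(\mathcal T,\mathcal A)\models q(\boldsymbol a)$, and call $\boldsymbol a$ a *certain answer*, if $q(\boldsymbol a)$ holds in all models of the KB. A $\Sigma$-*homomorphism* is a map that preserves the concept and role names in $\Sigma$. It preserves matches of $\Sigma$-UCQs. Homomorphisms between ABoxes preserve certain answers under $\mathcal{ALC}$ TBoxes [8].

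For a query class $\mathcal Q$, we say that $(\mathcal T',\mathcal A)$ *$\Sigma$-$\mathcal Q$-entails* $(\mathcal T,\mathcal A)$ if every certain answer to a $\Sigma$-query from $\mathcal Q$ over the latter KB is also one over the former.

**Definition 2.** Let $\mathcal T'$ be an $\mathcal{ALC}$ TBox with $\mathsf{sig}(\mathcal T')\subseteq\Sigma$ and $\mathcal T\models\mathcal T'$.

- Let $\mathcal A$ be a $\Sigma$-ABox consistent with $\mathcal T$. Then $\mathcal T'$ is a *$\Sigma$-$\mathcal Q$-interpolant of the KB* $(\mathcal T,\mathcal A)$ if $(\mathcal T',\mathcal A)$ $\Sigma$-$\mathcal Q$-entails $(\mathcal T,\mathcal A)$.
- $\mathcal T'$ is a *$\Sigma$-$\mathcal Q$-interpolant of the TBox* $\mathcal T$ if this holds for every $\Sigma$-ABox consistent with $\mathcal T$.

*Interpolants in FO* are defined in the same way, with a first-order $\Sigma$-sentence in place of $\mathcal T'$.

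The restriction to consistent ABoxes follows [1]. It plays no role in Sections 4–6, where every ABox is consistent with the TBoxes we construct.

In Section 7 we need two results of [1]. A model of $\mathcal A$ is *forest-shaped* if it consists of disjoint directed trees, one rooted at each individual and with one role name per edge, together with the role assertions of $\mathcal A$. Given $\mathcal T$ and $\Sigma$, call a model $\mathcal I$ of $\mathcal A$ *covered* if some forest-shaped model of $(\mathcal T,\mathcal A)$ has a $\Sigma$-homomorphism to $\mathcal I$ that fixes the individuals. Call $\mathcal I$ *r-covered* if such a homomorphism exists from the part of some such model that is reachable from the individuals along $\Sigma$-roles.

**Theorem 3** ([1, Sections 3, 5 and 7])**.** *Let $\mathcal T,\mathcal T'$ be $\mathcal{ALC}$ TBoxes, and consider $\Sigma$-ABoxes $\mathcal A$ consistent with both.*

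1. *$(\mathcal T',\mathcal A)$ $\Sigma$-UCQ-entails $(\mathcal T,\mathcal A)$ iff every forest-shaped model of $(\mathcal T',\mathcal A)$ is covered. The same holds for rUCQs and r-covered models.*
2. *If $\mathcal T$ is in Horn$\mathcal{ALC}$, then $\Sigma$-(r)CQ- and $\Sigma$-(r)UCQ-entailment of $(\mathcal T,\mathcal A)$ coincide. If this entailment fails for some $\mathcal A$, then it fails for one that is an undirected tree, without loops or multiple edges, of degree at most a number computable from $\mathcal T$.*

In [1], part 1 is stated for models of outdegree at most $|\mathcal T'|$. This makes no difference, as every forest-shaped model contains such a model.

## 3. Model-Theoretic Criteria for Contractibility of Loops

Let $\mathbb D=\{x\in\mathbb R_{\ge0}^3\mid x_1+x_2+x_3=1\}$. The *$i$-th side* of this triangle is given by $x_i=0$. Throughout, $i$ ranges over $\{1,2,3\}$ and $\|\cdot\|$ is the maximum norm.

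**Definition 4.** An *instance* $G=(V,\sim,V_1,V_2,V_3)$ consists of a finite set $V$, a reflexive and symmetric relation $\sim$ on $V$, and sets $V_i\subseteq V$ with $V_1\cap V_2\cap V_3=\emptyset$. It is *fillable* if there are $\varepsilon>0$ and $f\colon\mathbb D\to V$ such that

- $f(x)\sim f(y)$ whenever $\|x-y\|\le\varepsilon$;
- $f(x)\in V_i$ whenever $x_i=0$.

Fillability is a version of the loop agreement problem of distributed computing [9, 10]. We include a proof of undecidability for the form we need.

**Lemma 5.** *It is undecidable whether an instance is fillable.*

*Proof.* By the Novikov–Boone theorem, it is undecidable whether a closed edge path $\gamma$ in a finite two-dimensional simplicial complex $K$ is null-homotopic [11]. We may assume that $\gamma$ is a simple cycle: glue a triangulated annulus to $\gamma$ along one boundary circle, and use the other circle.

Split $\gamma$ into three paths $\gamma_1,\gamma_2,\gamma_3$ of positive length, and pass to the barycentric subdivision. Now every set of pairwise adjacent vertices spans a simplex, and every simplex with all its vertices on $\gamma_i$ belongs to $\gamma_i$. Let $V$ and $V_i$ be the vertex sets of $K$ and $\gamma_i$, and let $u\sim v$ if $u$ and $v$ are equal or adjacent. We show that this instance is fillable iff $\gamma$ is null-homotopic.

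($\Leftarrow$) There is a continuous $g\colon\mathbb D\to|K|$ that maps the $i$-th side into $\gamma_i$. Regard $|K|$ as a subset of $\mathbb R^V$ by barycentric coordinates. Let $f(x)$ be a vertex with the largest coordinate in $g(x)$. This coordinate is at least $1/3$. In particular, $f(x)\in V_i$ if $x_i=0$. Choose $\varepsilon$ such that $\|x-y\|\le\varepsilon$ implies $\|g(x)-g(y)\|<1/3$. For such $x$ and $y$, both $f(x)$ and $f(y)$ have positive coordinates in $g(y)$, and so $f(x)\sim f(y)$.

($\Rightarrow$) Triangulate $\mathbb D$ with mesh at most $\varepsilon$. The restriction of $f$ to the vertices extends to a simplicial map into $K$. It sends the $i$-th side into $\gamma_i$, and hence each corner to the common endpoint of the two corresponding paths. As $\gamma_i$ is contractible, the image of the $i$-th side is homotopic to $\gamma_i$ relative to its endpoints. Thus $\gamma$ is null-homotopic. ∎

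Fix an instance $G$, a role name $R$ and concept names $A_1,A_2,A_3$. For an element $d$ of an interpretation, let $\delta_i(d)$ be the length of a shortest directed $R$-path from $d$ to an element of $A_i$, or $\infty$ if there is none. Put $\delta(d)=\delta_1(d)+\delta_2(d)+\delta_3(d)$.

**Definition 6.** A *colouring* of $\mathcal I$ is a map $c\colon\Delta^{\mathcal I}\to V\cup\{\mathsf{in},\mathsf{out}\}$ such that

- **(c1)** if $d\in(A_1\sqcap A_2\sqcap A_3)^{\mathcal I}$, then $c(d)=\mathsf{in}$;
- **(c2)** if $(d,e)\in R^{\mathcal I}$ and $c(e)=\mathsf{in}$, then $c(d)\ne\mathsf{out}$;
- **(c3)** if $(d,e)\in R^{\mathcal I}$ and $c(d),c(e)\in V$, then $c(d)\sim c(e)$;
- **(c4)** if $d\in A_i^{\mathcal I}$ and $c(d)\in V$, then $c(d)\in V_i$.

Thus the elements with colours in $V$ form a layer between $\mathsf{out}$ and $\mathsf{in}$. For $n\ge1$, the *cube* $\mathcal C_n$ is the interpretation with domain $\{0,\dots,n\}^3$ and
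$$A_i^{\mathcal C_n}=\{r\mid r_i=0\},\qquad R^{\mathcal C_n}=\{(r,s)\mid r_i\le s_i+1\text{ for all }i\}.$$
An $R$-step lowers each coordinate by at most one, but may raise it by any amount. Hence $\delta_i(r)=r_i$. A point is *outer* if one of its coordinates is $n$.

**Theorem 7.** *The following conditions are equivalent:*

1. *$G$ is fillable;*
2. *there is $m\ge1$ such that every interpretation has a colouring $c$ with $c(d)=\mathsf{in}$ iff $\delta(d)<m$;*
3. *some cube has a colouring in which no outer point has colour $\mathsf{in}$.*

*Proof.* (1) $\Rightarrow$ (2). Take $f$ and $\varepsilon$ from Definition 4, and an integer $m\ge6/\varepsilon$. Set
$$c(d)=\begin{cases}\mathsf{in}&\text{if }\delta(d)<m,\\[2pt] f\Big(\frac{\delta_1(d)}{\delta(d)},\frac{\delta_2(d)}{\delta(d)},\frac{\delta_3(d)}{\delta(d)}\Big)&\text{if }m\le\delta(d)\le m+2,\\[2pt] \mathsf{out}&\text{otherwise.}\end{cases}$$
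Conditions (c1) and (c4) hold because $\delta_i$ vanishes on $A_i$. Let $(d,e)$ be an $R$-edge. Then $\delta_i(d)\le\delta_i(e)+1$ for all $i$. So $\delta(e)<m$ implies $\delta(d)\le m+2$, which gives (c2).

For (c3), suppose $c(d),c(e)\in V$. The three differences $\delta_i(d)-\delta_i(e)$ are each at most $1$, and their sum is at least $-2$. Hence each is at least $-4$, and
$$\Big|\frac{\delta_i(d)}{\delta(d)}-\frac{\delta_i(e)}{\delta(e)}\Big|\le\frac{|\delta_i(d)-\delta_i(e)|}{\delta(d)}+\frac{\delta_i(e)}{\delta(e)}\cdot\frac{|\delta(e)-\delta(d)|}{\delta(d)}\le\frac4m+\frac2m\le\varepsilon.$$
Thus $c(d)\sim c(e)$.

(2) $\Rightarrow$ (3). Every outer point $r$ of $\mathcal C_m$ has $\delta(r)\ge m$.

(3) $\Rightarrow$ (1). Let $c$ be such a colouring of $\mathcal C_n$, and let $\Lambda=c^{-1}(\mathsf{in})$. Then $(0,0,0)\in\Lambda\subseteq\{0,\dots,n-1\}^3$. For $x\in\mathbb D$, put
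$$\nu(x)=\min_{r\in\Lambda}\ \max_i\ \frac{x_i}{r_i+1},\qquad p(x)=\frac{x}{\nu(x)}.$$
So $p(x)$ is the point where the ray through $x$ leaves the union of the boxes $\prod_i[0,r_i+1]$ with $r\in\Lambda$. The function $\nu$ is continuous and positive, and so $p$ is uniformly continuous. By definition,

- (a) there is $r\in\Lambda$ with $p(x)_i\le r_i+1$ for all $i$;
- (b) for every $r\in\Lambda$, there is $i$ with $p(x)_i\ge r_i+1$.

Let $z(x)$ result from $p(x)$ by rounding each coordinate down. By (a), $z(x)$ is a point of the cube with an $R$-successor in $\Lambda$. By (b), $z(x)\notin\Lambda$. It follows from (c2) that $f(x)=c(z(x))$ belongs to $V$.

If $x_i=0$, then $z(x)_i=0$, and $f(x)\in V_i$ by (c4). Choose $\varepsilon$ such that $\|x-y\|\le\varepsilon$ implies $\|p(x)-p(y)\|\le1$. For such $x$ and $y$, we have $\|z(x)-z(y)\|\le1$. So $(z(x),z(y))$ is an $R$-edge, and $f(x)\sim f(y)$ by (c3). ∎

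We now express this criterion in terms of ABoxes. Let $S$ be another role name and $\Sigma_0=\{R,S,A_1,A_2,A_3\}$. For an ABox $\mathcal A$, define two sets of individuals:

- $b\in\mathsf{Reach}(\mathcal A)$ if $b$ has an $S$-successor $e$ with $\delta(e)<\infty$;
- $b\in\mathsf{Col}(\mathcal A)$ if every colouring of $\mathcal A$ gives the colour $\mathsf{in}$ to some $S$-successor of $b$.

Let $\mathcal A_n$ be the ABox consisting of $\mathcal C_n$ and the assertions $S(a,r)$ for all outer points $r$, where $a$ is a new individual. Finally, let
$$\mathit{Near}_m=\mathop{\sqcap}_{i}\ \bigsqcup_{j=0}^{m}\exists R^j.A_i,$$
where $\exists R^j$ abbreviates $j$ nested existential restrictions. This concept holds at $d$ iff $\delta_i(d)\le m$ for all $i$.

**Lemma 8.**

1. *$\mathsf{Col}(\mathcal A)\subseteq\mathsf{Reach}(\mathcal A)$ for all $\mathcal A$.*
2. *If $G$ is fillable, there is $m$ such that $\mathsf{Col}(\mathcal A)\subseteq(\exists S.\mathit{Near}_m)^{\mathcal A}\subseteq\mathsf{Reach}(\mathcal A)$ for all $\mathcal A$.*
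3. *If $G$ is not fillable, then $a\in\mathsf{Col}(\mathcal A_n)$ for all $n$.*
4. *If $\mathcal A'\subseteq\mathcal A_n$ contains at most $n$ points of the cube, then $\mathsf{Reach}(\mathcal A')=\emptyset$.*

*Proof.* For part 1, colour $d$ with $\mathsf{in}$ if $\delta(d)<\infty$, and with $\mathsf{out}$ otherwise. Parts 2 and 3 follow from Theorem 7. For part 4, a path from a point $r$ with $r_i=n$ to $A_i$ visits at least $n+1$ points. ∎

## 4. Undecidability of FO-Separability for Ontology-Mediated Queries

An *ontology-mediated query* (OMQ) $Q=(\mathcal T,\Sigma,q)$ maps each $\Sigma$-ABox $\mathcal A$ to the set $Q(\mathcal A)$ of certain answers to $q$ over $(\mathcal T,\mathcal A)$. An FO-formula $\varphi(x)$ *lies between* unary OMQs $Q$ and $Q'$ with data signature $\Sigma$ if, for all $\Sigma$-ABoxes $\mathcal A$,
$$Q(\mathcal A)\subseteq\{b\mid\mathcal A\models\varphi(b)\}\subseteq Q'(\mathcal A).$$
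For $Q=Q'$, this says that $\varphi$ is an FO-rewriting.

Let $\mathcal T_{\mathsf{reach}}$ consist of the CIs $A_i\sqsubseteq X_i$ and $\exists R.X_i\sqsubseteq X_i$. Let $\mathcal T_{\mathsf{col}}$ consist of
$$\begin{aligned}A_1\sqcap A_2\sqcap A_3&\sqsubseteq L,&\qquad B_u\sqcap\exists R.B_v&\sqsubseteq L\quad\text{for }u\not\sim v,\\ \exists R.L&\sqsubseteq L\sqcup\bigsqcup_{v\in V}B_v,& B_v\sqcap A_i&\sqsubseteq L\quad\text{for }v\notin V_i.\end{aligned}$$
A colouring $c$ gives a model of $\mathcal T_{\mathsf{col}}$ with $L=c^{-1}(\mathsf{in})$ and $B_v=c^{-1}(v)$. Conversely, every model *induces* a colouring. An element of $L$ gets $\mathsf{in}$. Any other element gets some $v$ such that it belongs to $B_v$, or $\mathsf{out}$ if there is no such $v$. Moreover, a colouring of a model of $\mathcal A$ restricts to a colouring of $\mathcal A$. It follows that the OMQs
$$\begin{aligned}Q_{\mathsf{col}}&=\big(\mathcal T_{\mathsf{col}}\cup\{\exists S.L\sqsubseteq\mathit{Goal}\},\ \Sigma_0,\ \mathit{Goal}(x)\big),\\ Q_{\mathsf{reach}}&=\big(\mathcal T_{\mathsf{reach}}\cup\{\exists S.(X_1\sqcap X_2\sqcap X_3)\sqsubseteq\mathit{Goal}\},\ \Sigma_0,\ \mathit{Goal}(x)\big)\end{aligned}$$
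return $\mathsf{Col}(\mathcal A)$ and $\mathsf{Reach}(\mathcal A)$, respectively.

We use the finite homomorphism preservation theorem in its interpolation form.

**Theorem 9** (Rossman [12])**.** *Let $\boldsymbol P\subseteq\boldsymbol P'$ be classes of finite structures in a finite relational signature, both closed under homomorphisms. If some FO-sentence is true throughout $\boldsymbol P$ and false in all finite structures outside $\boldsymbol P'$, then some existential positive sentence has the same property.*

**Theorem 10.** *It is undecidable whether an FO-formula lies between two OMQs with $\mathcal{ALC}$ TBoxes and atomic queries. This holds even if the larger OMQ is fixed and its TBox is in $\mathcal{EL}$.*

*Proof.* If $G$ is fillable, then $\exists S.\mathit{Near}_m$ lies between $Q_{\mathsf{col}}$ and $Q_{\mathsf{reach}}$ for some $m$, by Lemma 8(2).

Suppose that $G$ is not fillable and that $\varphi(x)$ lies between them. Add a unary predicate $\mathit{Mark}$ to $\Sigma_0$. Let $\boldsymbol P$ and $\boldsymbol P'$ consist of the finite structures with a marked element in $\mathsf{Col}$ and in $\mathsf{Reach}$, respectively. Both classes are closed under homomorphisms. Theorem 9 applies to the sentence $\exists x\,(\mathit{Mark}(x)\wedge\varphi(x))$, relativised to the elements that occur in $\Sigma_0$-facts. Let $\psi$ be the resulting existential positive sentence, in prenex form with $n\ge1$ variables.

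By Lemma 8(3), $\psi$ holds in $\mathcal A_n\cup\{\mathit{Mark}(a)\}$. Hence it holds in a substructure with at most $n$ elements. By Lemma 8(4), that substructure is not in $\boldsymbol P'$, a contradiction. ∎

The argument also shows that FO-definability of finite-template promise constraint satisfaction problems is undecidable.

**Corollary 11.** *There is an eight-element structure $\mathfrak A$ for which the following is undecidable. Given a finite structure $\mathfrak B$ to which $\mathfrak A$ maps homomorphically, is there an FO-sentence that is true in all finite structures that map to $\mathfrak A$, and false in all those that do not map to $\mathfrak B$?*

*Proof.* Use the signature $\{R,A_1,A_2,A_3,\mathit{Far}\}$. The elements of $\mathfrak A$ are the sets $s\subseteq\{1,2,3\}$. Put $s$ in $A_i$ if $i\in s$, and in $\mathit{Far}$ if $s$ is a proper subset, and let $R$ be $\supseteq$. A structure maps to $\mathfrak A$ iff $\delta(d)=\infty$ for all $d$ in $\mathit{Far}$.

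To obtain $\mathfrak B$, add $V$ to the domain and to $\mathit{Far}$, and add $V_i$ to $A_i$. Let $R$ contain all pairs except $(s,\{1,2,3\})$ with $s$ a proper subset and $(u,v)\in V^2$ with $u\not\sim v$. Read the full set as $\mathsf{in}$ and the proper subsets as $\mathsf{out}$. Then a structure maps to $\mathfrak B$ iff it has a colouring in which no element of $\mathit{Far}$ gets $\mathsf{in}$. (An element $d$ of colour $\mathsf{out}$ can be mapped to $\{i\mid d\in A_i\}$.)

If $G$ is fillable, then $\neg\exists x\,(\mathit{Far}(x)\wedge\mathit{Near}_m(x))$ is as required, for $m$ from Theorem 7. Otherwise no cube, with $\mathit{Far}$ interpreted by its outer points, maps to $\mathfrak B$. But all substructures of $\mathcal C_n$ with at most $n$ elements map to $\mathfrak A$. As in Theorem 10, applying Theorem 9 to the negation of a suitable sentence gives a contradiction. ∎

## 5. Undecidability of Query Interpolant Existence for $\mathcal{ALC}$ TBoxes

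The aim of this section is to prove the main result.

**Theorem 12.** *Let $\mathcal Q$ be any class of UCQs that contains all AQs. Consider $\mathcal{ALC}$ TBoxes $\mathcal T$ and signatures $\Sigma=\mathsf{sig}(\mathcal T)\setminus\{X\}$, where $X$ is a concept name.*

1. *It is undecidable whether $\mathcal T$ has a $\Sigma$-$\mathcal Q$-interpolant. The same holds for interpolants in FO, or in any fragment of FO that contains $\mathcal{ALC}$ TBoxes.*
2. *There is no computable function $g$ such that, whenever $\mathcal T$ has a $\Sigma$-$\mathcal Q$-interpolant in $\mathcal{ALC}$, it has one of size at most $g(|\mathcal T|)$.*

### 5.1. Hiding concept names

Apart from $X$, all symbols are available to the data and the queries. We therefore have to store colourings in such a way that ABoxes cannot constrain them and UCQs cannot read them. We use a variant of the hiding technique of [13, 1].

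Let $\Gamma$ be a finite set of concept names. Take fresh role names $U,W,P_1,P_2,P_3$ and fresh concept names $Z_B$ for $B\in\Gamma$. Put $\widehat B=\exists U.\forall W.Z_B$, and let $\widehat{\mathcal T}$ result from $\mathcal T$ by replacing every $B\in\Gamma$ with $\widehat B$. The $\mathcal{EL}$ TBox $\mathcal T_{\mathsf{aux}}$ consists of the CI
$$\top\sqsubseteq\exists U.\top\sqcap\exists W.\Big(\mathop{\sqcap}_{B\in\Gamma}Z_B\Big)\sqcap\exists P_1.\top\sqcap\exists P_2.\top\sqcap\exists P_3.\top.$$

**Lemma 13.** *Let $\mathcal I$ be a model of $\mathcal T_{\mathsf{aux}}$, and let $\lambda(B)\subseteq\Delta^{\mathcal I}$ for $B\in\Gamma$. Then $\mathcal I$ extends to a model $\mathcal J$ of $\mathcal T_{\mathsf{aux}}$ such that*

1. *$\widehat B^{\mathcal J}=\lambda(B)$ for all $B\in\Gamma$;*
2. *symbols outside $\mathsf{sig}(\mathcal T_{\mathsf{aux}})$ have the same extensions in $\mathcal I$ and $\mathcal J$;*
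3. *there is a homomorphism $h\colon\mathcal J\to\mathcal I$ that is the identity on $\Delta^{\mathcal I}$.*

*Proof.* For each $d\in\Delta^{\mathcal I}$, choose a $U$-successor $u(d)$, a $W$-successor $w(d)$ that belongs to all $Z_B$, and $P_i$-successors $p_i(d)$. Add three elements $d_1,d_2,d_3$ and the edges
$$W(d,d_1),\qquad U(d,d_2),\qquad W(d_2,d_3).$$
Put $d_3$ in $Z_B$ iff $d\in\lambda(B)$. No other concept names hold at new elements. Set $h(d_1)=w(d)$, $h(d_2)=u(d)$ and $h(d_3)=w(u(d))$. Finally, give every new element $e$ the edges $U(e,u(h(e)))$, $W(e,w(h(e)))$ and $P_i(e,p_i(h(e)))$.

The result is a model of $\mathcal T_{\mathsf{aux}}$ with properties 2 and 3. No old element $d$ satisfies $\forall W.Z_B$, because of $d_1$. The element $d_2$ satisfies it iff $d\in\lambda(B)$. The only $U$-edges into new elements are the edges $(d,d_2)$, and property 1 follows. ∎

### 5.2. The reduction

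Given $G$, let $\Gamma=\{M,L\}\cup\{B_v\mid v\in V\}$ and $E_i=\exists P_i.X$. The TBox $\mathcal T_{\mathsf{base}}$ consists of $\mathcal T_{\mathsf{aux}}$, $\widehat{\mathcal T}_{\mathsf{col}}$ and the CIs
$$\widehat M\sqsubseteq\forall R.\widehat M\sqcap\forall S.\widehat M,\qquad\exists R.\widehat M\sqcup\exists S.\widehat M\sqsubseteq\widehat M,\tag{1}$$
$$\widehat M\sqcap\exists S.\widehat L\sqsubseteq\mathit{Goal}.\tag{2}$$
The TBox $\mathcal T_G$ extends $\mathcal T_{\mathsf{base}}$ with
$$A_i\sqsubseteq E_i,\qquad\exists R.E_i\sqsubseteq E_i,\tag{3}$$
$$\exists S.(E_1\sqcap E_2\sqcap E_3)\sqsubseteq\widehat M\sqcup\mathit{Goal}.\tag{4}$$
By (1), $\widehat M$ is constant on each component connected by $R$ and $S$. Where it is true, $\mathit{Goal}$ is derived as in $Q_{\mathsf{col}}$. Where it is false, $\mathit{Goal}$ is derived as in $Q_{\mathsf{reach}}$. Every ABox is consistent with $\mathcal T_G$, since we can interpret all symbols by full relations.

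The candidates for an interpolant cut off the recursion in (3) at depth $m$:
$$\mathcal T_{G,m}=\mathcal T_{\mathsf{base}}\cup\{\exists S.\mathit{Near}_m\sqsubseteq\widehat M\sqcup\mathit{Goal}\}.$$
They do not contain $X$, and $\mathcal T_G\models\mathcal T_{G,m+1}\models\mathcal T_{G,m}$ for all $m$.

**Lemma 14.** *If $G$ is fillable, there is $m$ such that $(\mathcal T_G,\mathcal A)\models q(\boldsymbol a)$ implies $(\mathcal T_{G,m},\mathcal A)\models q(\boldsymbol a)$, for all ABoxes $\mathcal A$ and UCQs $q$ that do not contain $X$.*

*Proof.* Take $m$ from Theorem 7(2). Suppose $(\mathcal T_G,\mathcal A)\models q(\boldsymbol a)$, and let $\mathcal I$ be a model of $(\mathcal T_{G,m},\mathcal A)$. On $\widehat M^{\mathcal I}$, let $c$ be the colouring induced by the concepts $\widehat L$ and $\widehat B_v$. On the complement, let $c$ be the colouring from Theorem 7(2). By (1), no $R$-edge joins the two parts, so $c$ is a colouring of $\mathcal I$. We claim that
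$$(d,e)\in S^{\mathcal I}\text{ and }c(e)=\mathsf{in}\quad\text{imply}\quad d\in\mathit{Goal}^{\mathcal I}.\tag{5}$$
By (1), $d$ and $e$ lie in the same part. If this is $\widehat M^{\mathcal I}$, then $e\in\widehat L^{\mathcal I}$ and (2) applies. Otherwise $\delta(e)<m$, so $e\in\mathit{Near}_m^{\mathcal I}$ and the last CI of $\mathcal T_{G,m}$ applies.

Apply Lemma 13 with
$$\lambda(M)=\Delta^{\mathcal I},\qquad\lambda(L)=c^{-1}(\mathsf{in}),\qquad\lambda(B_v)=c^{-1}(v).$$
In the resulting interpretation $\mathcal J$, make $X$ true everywhere. The new elements belong to no $A_i$ and no $\widehat B$, and they have no $R$- or $S$-edges. Hence $\mathcal J$ satisfies $\widehat{\mathcal T}_{\mathsf{col}}$, as $c$ is a colouring. It satisfies (1) and (4) because all old elements are in $\widehat M$. It satisfies (2) by (5), and (3) because every $E_i$ is true everywhere.

So $\mathcal J$ is a model of $(\mathcal T_G,\mathcal A)$, and $\mathcal J\models q(\boldsymbol a)$. The map $h$ preserves all symbols except possibly $X$, and it fixes $\boldsymbol a$. Therefore $\mathcal I\models q(\boldsymbol a)$. ∎

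**Lemma 15.** *Suppose that $G$ is not fillable, and let $\varphi$ be an FO-sentence without $X$ such that $\mathcal T_G\models\varphi$. Then there is $n$ with $(\mathcal T_G,\mathcal A_n)\models\mathit{Goal}(a)$ and $(\varphi,\mathcal A_n)\not\models\mathit{Goal}(a)$.*

*Proof.* The first condition holds for every $n$. Indeed, consider a model of $(\mathcal T_G,\mathcal A_n)$. If $a$ is in $\widehat M$, then $\mathit{Goal}(a)$ follows from Lemma 8(3) and CI (2). Otherwise it follows from CIs (3) and (4), since every point of the cube reaches all three $A_i$.

Let $\pi$ be the FO-sentence saying that the ranges of the $P_i$ are pairwise disjoint and that no element has two $P_i$-predecessors. Consider a model of $\pi$ and of all the $\mathcal T_{G,m}$. Redefine $X$ to contain, for each $i$, the $P_i$-successors of the elements $d$ with $\delta_i(d)<\infty$, and nothing else. By $\pi$ and $\mathcal T_{\mathsf{aux}}$, the concept $E_i$ now holds exactly where $\delta_i$ is finite. This gives (3). It also gives (4), since an element with finite $\delta$ belongs to some $\mathit{Near}_m$.

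We have obtained a model of $\mathcal T_G$, and hence of $\varphi$, by changing only $X$. So $\pi$ and the $\mathcal T_{G,m}$ together entail $\varphi$. By compactness, $\mathcal T_{G,m}\cup\{\pi\}\models\varphi$ for some $m$.

Let $n=m+1$. Extend the domain of $\mathcal A_n$ to a countably infinite set, without changing the symbols of $\Sigma_0$. Interpret the $P_i$ by injective total functions with disjoint ranges, and $U$ and $W$ by the full relation. Let $Z_M=\{a\}$, let all other $Z_B$ be the whole domain, and let $\mathit{Goal}$ be empty.

Then $\widehat M$ is empty and $\widehat L$ is true everywhere, so $\mathcal T_{\mathsf{base}}$ holds. Every outer point has $\delta_i=n>m$ for some $i$, so $\exists S.\mathit{Near}_m$ is empty. This is therefore a model of $\mathcal T_{G,m}$, $\pi$ and $\mathcal A_n$. It satisfies $\varphi$ and refutes $\mathit{Goal}(a)$. ∎

*Proof of Theorem 12.* If $G$ is fillable, then $\mathcal T_G$ has a $\Sigma$-UCQ-interpolant in $\mathcal{ALC}$, by Lemma 14. Otherwise it has no $\Sigma$-AQ-interpolant even in FO, by Lemma 15. Part 1 follows from Lemma 5.

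Suppose that $g$ as in part 2 exists. Enumerate the finitely many $\mathcal{ALC}$ $\Sigma$-TBoxes $\mathcal T'$ of size at most $g(|\mathcal T_G|)$. For each, test whether $\mathcal T_G\models\mathcal T'$ and whether the OMQ $(\mathcal T_G,\Sigma_0,\mathit{Goal}(x))$ is contained in $(\mathcal T',\Sigma_0,\mathit{Goal}(x))$. Both tests are effective [7, 8]. By Lemmas 14 and 15, some $\mathcal T'$ passes both iff $G$ is fillable. This contradicts Lemma 5. ∎

## 6. Undecidability of Query Reformulation for $\mathcal{ALC}$ TBoxes

If a new version of a TBox changes the answers to a query, one may try to adapt the query. A *reformulation* of an OMQ $(\mathcal T_1,\Sigma,q_1)$ *over* $\mathcal T_2$ is a query $q_2$, in any signature, such that $(\mathcal T_2,\Sigma,q_2)$ returns the same answers on all $\Sigma$-ABoxes. For $\mathcal T_2=\emptyset$ and atomic $q_1$, the existence of a UCQ reformulation amounts to FO-rewritability and is NExpTime-complete [8].

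**Theorem 16.** *Let $\mathcal Q$ be one of CQ, rCQ, UCQ and rUCQ. Given $\mathcal{ALC}$ TBoxes $\mathcal T_1,\mathcal T_2$, a signature $\Sigma$ and an AQ $q_1$, it is undecidable whether $(\mathcal T_1,\Sigma,q_1)$ has a reformulation in $\mathcal Q$ over $\mathcal T_2$.*

*Proof.* Let $\Sigma=\Sigma_0\cup\{D\}$ for a fresh concept name $D$, let $q_1=\mathit{Goal}(x)$, and put
$$\mathcal T_1=\mathcal T_{\mathsf{col}}\cup\mathcal T_{\mathsf{reach}}\cup\{\exists S.L\sqsubseteq\mathit{Goal},\ \ D\sqcap\exists S.(X_1\sqcap X_2\sqcap X_3)\sqsubseteq\mathit{Goal}\}.$$
The answers on a $\Sigma$-ABox $\mathcal A$ form the set
$$\mathsf{Ans}(\mathcal A)=\mathsf{Col}(\mathcal A)\cup(D^{\mathcal A}\cap\mathsf{Reach}(\mathcal A)).$$
We hide $\Gamma=\{L,X_1,X_2,X_3\}\cup\{B_v\mid v\in V\}$. Let $\mathcal T_0$ consist of $\mathcal T_{\mathsf{aux}}$ and the CIs $A_i\sqsubseteq\exists R.A_i$. With a fresh concept name $Y$, let $\mathcal T_2$ consist of $\mathcal T_0$, $\widehat{\mathcal T}_{\mathsf{col}}$, $\widehat{\mathcal T}_{\mathsf{reach}}$ and
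$$\exists S.\widehat L\sqsubseteq Y,\qquad D\sqsubseteq Y,\qquad D\sqcap\exists S.(\widehat X_1\sqcap\widehat X_2\sqcap\widehat X_3)\sqsubseteq\exists S.(A_1\sqcap A_2\sqcap A_3).$$

The *canonical model* of an ABox under the $\mathcal{EL}$ TBox $\mathcal T_0$ is built by adding a fresh witness for every existential requirement. It attaches to each individual a tree that depends only on the concept assertions about that individual. It maps homomorphically into every model of the ABox and $\mathcal T_0$.

Given a $\Sigma$-ABox $\mathcal A$ and a colouring $c$ of it, extend $\mathcal A$ as follows:

- add $Y(b)$ if $D(b)\in\mathcal A$ or $b$ has an $S$-successor of colour $\mathsf{in}$;
- give each $b\in D^{\mathcal A}\cap\mathsf{Reach}(\mathcal A)$ a fresh $S$-successor $b'$ that belongs to all three $A_i$.

Let $\mathcal I_c$ be the canonical model of the result. Colour the individuals $b'$ with $\mathsf{in}$ and the anonymous elements with $\mathsf{out}$. An anonymous element belongs to at most one $A_i$ and has only anonymous successors, so this is a colouring. The values $\delta_i$ on $\mathsf{ind}(\mathcal A)$ have not changed. Apply Lemma 13 with $\lambda(L)$ and $\lambda(B_v)$ given by the colouring, and with $\lambda(X_i)=\{d\mid\delta_i(d)<\infty\}$. We obtain a model of $(\mathcal T_2,\mathcal A)$ that maps into $\mathcal I_c$. Thus, for every UCQ $q$,
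$$(\mathcal T_2,\mathcal A)\models q(b)\quad\text{implies}\quad\mathcal I_c\models q(b).\tag{6}$$

Suppose that $G$ is fillable, and take $m$ from Lemma 8(2). Let $q_2$ be the rCQ corresponding to
$$Y\sqcap\exists S.(\exists R^m.A_1\sqcap\exists R^m.A_2\sqcap\exists R^m.A_3).$$
If $b\in\mathsf{Col}(\mathcal A)$, then $Y(b)$ holds in all models of $(\mathcal T_2,\mathcal A)$. So does the second conjunct, by Lemma 8(2) and the CIs $A_i\sqsubseteq\exists R.A_i$. If $b\in D^{\mathcal A}\cap\mathsf{Reach}(\mathcal A)$, then $q_2(b)$ follows from these CIs and the two CIs that contain $D$.

Now let $b\notin\mathsf{Ans}(\mathcal A)$. Then no $b'$ is added, and we can choose $c$ so that no $S$-successor of $b$ gets $\mathsf{in}$. If $D(b)\notin\mathcal A$, the first conjunct fails at $b$ in $\mathcal I_c$. Otherwise $b\notin\mathsf{Reach}(\mathcal A)$, and the second conjunct fails. By (6), $q_2$ is a reformulation.

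Suppose that $G$ is not fillable and that a UCQ $q_2$ with $n$ variables is a reformulation. By Lemma 8(3), $(\mathcal T_2,\mathcal A_n)\models q_2(a)$. Apply (6) with the constant colouring $\mathsf{in}$. This gives a match of $q_2(a)$ in the canonical model of $\mathcal A_n\cup\{Y(a)\}$.

The match meets the trees of at most $n$ individuals, including $a$. Let $\mathcal A'$ be the restriction of $\mathcal A_n$ to them. All cube points among them occur in $\mathcal A'$, as $R$ is reflexive on the cube. So the match lies in the canonical model of $\mathcal A'\cup\{Y(a)\}$. Since $D\sqsubseteq Y$ is in $\mathcal T_2$, we obtain $(\mathcal T_2,\mathcal A'\cup\{D(a)\})\models q_2(a)$. But $\mathsf{Ans}(\mathcal A'\cup\{D(a)\})$ is empty by Lemma 8(1) and (4), a contradiction. ∎

## 7. Query Interpolants for $\mathcal{ALC}$ KBs and Horn$\mathcal{ALC}$ TBoxes

In this section, interpolants are $\mathcal{ALC}$ TBoxes. We first describe the strongest candidate of each role depth, following [2].

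### 7.1. Strongest candidates

Fix a consistent TBox $\mathcal T$ and a signature $\Sigma$. By adding tautologies, we may assume that the concept names in $\Sigma$ occur in $\mathcal T$. Treat $\sqcup$ and $\forall$ in $\mathcal T$ as abbreviations, and let $\mathsf{cl}$ be the set of its subconcepts. A *type* is the set of concepts from $\mathsf{cl}$ that hold at some element of some model of $\mathcal T$. The set $\mathsf{Tp}$ of types is computable.

Write $t\to_Rt'$ if $C\in t'$ implies $\exists R.C\in t$, for all $\exists R.C\in\mathsf{cl}$. Call $t'$ a *witness* for $\exists R.C\in t$ if $t\to_Rt'$ and $C\in t'$. We use the following standard fact. Suppose that the elements of an interpretation are labelled with types that agree with the concept names, that all edges respect $\to_R$, and that every $\exists R.C$ in a label has a witness at an $R$-successor. Then the interpretation is a model of $\mathcal T$, and the labels are the types of its elements.

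Define $\Sigma$-concepts $C_t^k$ by induction. Let $C_t^0=\top$, and let $C_t^{k+1}$ be the conjunction of

- $B$ if $B\in t$ and $\neg B$ otherwise, for each concept name $B\in\Sigma$;
- $\forall R.\bigsqcup\{C_{t'}^k\mid t\to_Rt'\}$, for each role name $R\in\Sigma$;
- $\exists R.\bigsqcup\{C_{t'}^k\mid t'\text{ is a witness for }\exists R.C\in t\}$, for each $\exists R.C\in t$ with $R\in\Sigma$.

By induction, $C_t^{k+1}\sqsubseteq C_t^k$ is valid. Put $\mathcal T^{(k)}=\{\top\sqsubseteq\bigsqcup_{t\in\mathsf{Tp}}C_t^k\}$.

**Lemma 17.** *We have $\mathcal T\models\mathcal T^{(k)}$, and $\mathcal T^{(k)}$ entails every $\Sigma$-CI of role depth less than $k$ that follows from $\mathcal T$. Hence $\mathcal T$, or a KB with TBox $\mathcal T$, has a $\Sigma$-$\mathcal Q$-interpolant iff some $\mathcal T^{(k)}$ is one.*

*Proof.* In a model of $\mathcal T$, an element of type $t$ satisfies all $C_t^k$. This gives the first claim. For the second, it suffices to show the following: if $d\in(C_t^k)^{\mathcal I}$, then some element of type $t$ in a model of $\mathcal T$ agrees with $d$ on all $\Sigma$-concepts of role depth less than $k$.

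This is trivial for $k=0$. Let $d\in(C_t^{k+1})^{\mathcal I}$. For each $R\in\Sigma$, each $R$-successor $e$ of $d$, and each $t'$ with $t\to_Rt'$ and $e\in(C_{t'}^k)^{\mathcal I}$, take the pointed model given by the induction hypothesis. For each $\exists R.C\in t$ with $R\notin\Sigma$, take a pointed model of $\mathcal T$ that realises a witness. Form the disjoint union of these models. Add a new element with the concept names in $t$ and the corresponding edges to the distinguished points. It has type $t$ and agrees with $d$ as required. ∎

### 7.2. Decidability for (r)UCQs over KBs and for Horn TBoxes

**Theorem 18.** *It is decidable*

1. *whether a consistent $\mathcal{ALC}$ KB with a $\Sigma$-ABox has a $\Sigma$-$\mathcal Q$-interpolant, for $\mathcal Q\in\{\mathrm{UCQ},\mathrm{rUCQ}\}$;*
2. *whether a Horn$\mathcal{ALC}$ TBox has a $\Sigma$-$\mathcal Q$-interpolant in $\mathcal{ALC}$, for $\mathcal Q\in\{\mathrm{CQ},\mathrm{rCQ},\mathrm{UCQ},\mathrm{rUCQ}\}$.*

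We reduce both problems to boundedness in weak monadic second-order logic (WMSO), where set variables range over finite sets.

**Theorem 19** (Vanden Boom [14])**.** *Let $\varphi(N)$ be a WMSO sentence over labelled infinite binary trees that may also contain positive occurrences of atoms $|F|\le N$, for set variables $F$. It is decidable whether there is $N\in\mathbb N$ such that all trees satisfy $\varphi(N)$.*

In case 1 of Theorem 18, call only the given ABox *relevant*. In case 2, the relevant ABoxes are the tree $\Sigma$-ABoxes that are consistent with $\mathcal T$ and obey the degree bound of Theorem 3(2). A *bad pair* $(\mathcal A,\mathcal I)$ consists of a relevant ABox and a forest-shaped $\Sigma$-model of it that is not covered and whose trees have outdegree at most $|\mathsf{Tp}|\cdot|\mathsf{cl}|$. For rooted queries, read "r-covered" for "covered" throughout.

**Lemma 20.** *$\mathcal T^{(k)}$ is an interpolant iff there is no bad pair $(\mathcal A,\mathcal I)$ with $\mathcal I\models\mathcal T^{(k)}$.*

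*Proof.* Without the bound on the outdegree of $\mathcal I$, this is Theorem 3. So let $\mathcal I$ be a forest-shaped model of $(\mathcal T^{(k)},\mathcal A)$ that is not covered. For each element $d$ and type $t$, take the largest $j\le k$ with $d\in(C_t^j)^{\mathcal I}$. Select one successor of $d$ witnessing each existential conjunct of $C_t^j$. Keep only the individuals and the elements reachable from them through selected successors, and drop the symbols outside $\Sigma$.

The concepts $C_t^j$ decrease with $j$, so the selected successors also serve for all smaller indices. By induction on $j\le k$, every remaining element that satisfied $C_t^j$ still does. The result is thus a model of $\mathcal T^{(k)}$ of the required outdegree. It is not covered, since it is contained in $\mathcal I$. ∎

We encode pairs $(\mathcal A,\mathcal I)$ by labelled trees of bounded degree, and these by padded binary trees. A label records the concept names true at an element and the edge to its parent. In case 1, the individuals are the children of a dummy root, and the fixed ABox is built into the formulas. In case 2, $\mathcal I$ is itself an undirected tree, which we root at an individual. The labels then also record the directions of edges, the finite set of individuals and the concept assertions. Being a correct encoding is expressible in WMSO, as are the relations of $\mathcal A$ and $\mathcal I$.

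For a finite set $F\subseteq\Delta^{\mathcal I}$, let $F^+$ be the finite set consisting of $F$ and all successors of its elements.

**Lemma 21.** *One can compute a WMSO sentence $\beta$ that defines the encodings of bad pairs.*

*Proof.* For $\Omega\subseteq\mathsf{Tp}$, let $\sigma_\Omega$ be the largest relation $\sigma\subseteq\Omega\times\Delta^{\mathcal I}$ all of whose pairs $(t,d)$ satisfy the following condition:

$(\ast)$ The $\Sigma$-concept names in $t$ hold at $d$. For each $\exists R.C\in t$ with $R\in\Sigma$, there is $(t',e)\in\sigma$ such that $t'$ is a witness and $(d,e)\in R^{\mathcal I}$.

We claim that $\mathcal I$ is covered iff there are $\Omega$ and $\tau\colon\mathsf{ind}(\mathcal A)\to\Omega$ such that

- (a) $B\in\tau(b)$ for $B(b)\in\mathcal A$, and $\tau(b)\to_R\tau(b')$ for $R(b,b')\in\mathcal A$;
- (b) $(\tau(b),b)\in\sigma_\Omega$ for all individuals $b$;
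- (c) every $t\in\Omega$ occurs in $\sigma_\Omega$, and every $\exists R.C\in t$ has a witness in $\Omega$.

For r-covered interpretations, omit (c) and take $\Omega=\mathsf{Tp}$.

Given a model of $(\mathcal T,\mathcal A)$ with a homomorphism $h$, use the types it realises. The pairs consisting of the type of an element $x$ and its image $h(x)$ satisfy $(\ast)$.

Conversely, start with the individuals, labelled by $\tau$ and mapped to themselves. Repeatedly add a fresh successor for each $\exists R.C$ in a label, maintaining that each label and image form a pair in $\sigma_\Omega$. If $R\in\Sigma$, the new label and image are supplied by $(\ast)$. Otherwise they are supplied by (c). In the rooted case, no images are needed below an edge outside $\Sigma$, and any witnesses will do. This proves the claim.

Since $\mathcal I$ is finitely branching, König's lemma gives the following description of $\sigma_\Omega$. We have $(t,d)\in\sigma_\Omega$ iff, for every finite $F\ni d$, there is $\sigma\subseteq\Omega\times F^+$ that contains $(t,d)$ and satisfies $(\ast)$ at all its pairs with second component in $F$. Both $\sigma$ and $\tau$ are tuples of finite sets, so the claim can be written in WMSO. Finally, $\mathcal A$ is consistent with $\mathcal T$ iff some $\tau\colon\mathsf{ind}(\mathcal A)\to\mathsf{Tp}$ satisfies (a). ∎

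*Proof of Theorem 18.* Let $F\subseteq\Delta^{\mathcal I}$ be finite. A family of sets $H_t\subseteq F^+$, for $t\in\mathsf{Tp}$, *explains* $F$ if

- $F\subseteq\bigcup_tH_t$, and
- every $d\in H_t\cap F$ satisfies the conjunction that defines $C_t^{k+1}$, with each $C_{t'}^k$ interpreted as $H_{t'}$.

This does not depend on $k$. Call $F$ a *refutation* if no family explains it. Being a refutation is expressible in WMSO. We relate the size of refutations to the TBoxes $\mathcal T^{(k)}$.

First, suppose that $\mathcal I\models\mathcal T^{(k)}$ and $|F|\cdot|\mathsf{Tp}|<k$. The sets $\{(t,d)\mid d\in F\cap(C_t^j)^{\mathcal I}\}$ decrease with $j$, so those for $j$ and $j+1$ coincide for some $j<k$. Then the sets $H_t=F^+\cap(C_t^j)^{\mathcal I}$ explain $F$.

Second, suppose that $d$ violates $\mathcal T^{(k)}$. Let $F$ consist of the elements reachable from $d$ in fewer than $k$ steps. Assume that a family $(H_t)$ explains $F$. By induction on $j\le k$, every element of $H_t$ within $k-j$ steps of $d$ satisfies $C_t^j$. For $j=k$, this contradicts the choice of $d$. So $F$ is a refutation. As the degree of bad pairs is bounded, $|F|$ is bounded in terms of $k$, uniformly over all bad pairs.

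By Lemmas 17 and 20, an interpolant therefore exists iff there is $N$ such that all trees satisfy
$$\beta\to\exists F\,\big(|F|\le N\wedge F\text{ is a refutation}\big).$$
This is decidable by Theorem 19. ∎

### 7.3. Undecidability for (r)CQs over KBs

The last entry of Table 1 follows by combining Lemma 17 with the tiling reduction of [1].

**Theorem 22.** *For $\mathcal Q\in\{\mathrm{CQ},\mathrm{rCQ}\}$, it is undecidable whether a consistent $\mathcal{ALC}$ KB with a $\Sigma$-ABox has a $\Sigma$-$\mathcal Q$-interpolant.*

*Proof.* From an instance of the rectangle tiling problem, Sections 4.1 and 4.2 of [1] construct a signature $\Sigma$, a $\Sigma$-ABox $\mathcal A$ with a single individual $a$, an $\mathcal{EL}$ $\Sigma$-TBox $\mathcal T_1$ and an $\mathcal{ALC}$ TBox $\mathcal T_2$. Put $\mathcal T=\mathcal T_1\cup\mathcal T_2$. Let $\mathcal I_1$ be the canonical model of $(\mathcal T_1,\mathcal A)$, and let $\mathcal I_2$ be one of the minimal forest-shaped models of $(\mathcal T_2,\mathcal A)$ defined there. Identifying their roots gives a model $\mathcal J$ of $(\mathcal T,\mathcal A)$. The construction has the following properties.

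- **(F1)** If there is no tiling, then $(\mathcal T_1,\mathcal A)$ $\Sigma$-$\mathcal Q$-entails $(\mathcal T,\mathcal A)$.
- **(F2)** All role names are in $\Sigma$. The left-hand sides of the CIs in $\mathcal T$ are concept names, and those in $\Sigma$ hold at no anonymous element of $\mathcal I_2$.
- **(F3)** A tiling with $\ell$ rows yields a $\Sigma$-query in $\mathcal Q$ that is entailed by $(\mathcal T,\mathcal A)$ and has no match in $\mathcal I_1$. The query is a directed path that lists the first $\ell-1$ rows. No variable for a row after the first can be mapped to $a$ in $\mathcal J$.

The tiling problem remains undecidable for instances that have either no tiling or tilings with arbitrarily many rows. To see this, allow the halting configuration to be repeated in the reduction from the halting problem.

If there is no tiling, then $\mathcal T_1$ is an interpolant by (F1). Otherwise, fix $k$. Obtain $\mathcal J_k$ from the $\Sigma$-reduct of $\mathcal J$ by deleting the elements of $\mathcal I_2$ of depth greater than $k$. The elements of $\mathcal I_1$, including $a$, satisfy the same $\Sigma$-concepts of role depth at most $k$ as before. By (F2), every other element generates a subinterpretation in which all left-hand sides of $\mathcal T$ are empty, and which is thus a model of $\mathcal T$. Hence $\mathcal J_k$ is a model of $(\mathcal T^{(k)},\mathcal A)$.

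For $\ell>k+2$, every match in $\mathcal J$ of the query from (F3) reaches depth greater than $k$ in $\mathcal I_2$. So the query has no match in $\mathcal J_k$, and $\mathcal T^{(k)}$ is not an interpolant. By Lemma 17, there is none. ∎

## 8. Related Work

The closest work is that of Botoeva et al. [1] on query inseparability and of Lutz and Wolter [2] on uniform interpolation in $\mathcal{ALC}$. Section 7 builds on both. The use of cost logics and automata for boundedness questions follows, among others, Benedikt, ten Cate, Colcombet and Vanden Boom [15].

Forgetting that preserves query answers was investigated for $\mathcal{EL}$ terminologies by Konev, Walther and Wolter [4], and for DL-Lite in [5, 6]. Koopmann and Schmidt [16] compute uniform interpolants of $\mathcal{ALC}$ ontologies with a fixed ABox, allowing a more expressive output language. Jung, Koopmann and Knorr [3] survey the area. Recently, Jung, Kołodziejski and Wolter [17] used tilings to show that uniform interpolant existence is undecidable in basic hybrid logic. There the interpolant must preserve all consequences in a language with nominals and negation. Theorem 12 concerns a logic for which ordinary uniform interpolant existence is decidable, and it applies already to atomic queries.

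FO-definability of finite-template constraint satisfaction problems is decidable by a theorem of Larose, Loten and Tardif [18]. This underlies the decidability of FO-rewritability for OMQs [8, 19]. Theorem 10 and Corollary 11 show that the corresponding separation problems are undecidable. Larrauri [20] proved, by tiling reductions, the undecidability of several other meta-problems for promise constraint satisfaction, such as solvability by linear or affine relaxations. A problem related to that of Section 6, the expressibility of source queries over mappings and Horn ontologies, was studied by Lutz, Marti and Sabellek [21].

The reduction from loop contractibility to colourings of subdivided triangles is due to Gafni and Koutsoupias [9] and Herlihy and Rajsbaum [10]. In their setting, the triangle describes the executions of three asynchronous processes. Theorem 7 obtains it from three reachability conditions in a directed graph.

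## 9. Conclusion and Future Work

We have shown that no algorithm decides whether an $\mathcal{ALC}$ TBox has a query interpolant, even for one forgotten concept name and atomic queries, and that no computable function bounds the size of $\mathcal{ALC}$ interpolants. Existence becomes decidable for UCQs if the data is fixed or the TBox is Horn.

Several questions remain open. Our proof uses the standard requirement that an interpolant follows from the given TBox. We do not know whether it is decidable if an $\mathcal{ALC}$ TBox is UCQ-inseparable from *some* $\Sigma$-TBox, without that requirement. Theorem 18 gives no tight complexity bounds. Theorem 16 uses a restricted data signature, and the unrestricted case is not settled here. Finally, one can ask whether Theorem 10 has an analogue in which the separating query is written in Datalog.
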